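# When does a Krasovskii passivity based controller forget its initial conditions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosaraju et al. stabilize a class of contracting systems with state dependent input matrix by a dynamic feedback built on Krasovskii's method. We ask when their closed loop forgets its initial conditions near an operating point, exponentially and uniformly over all signals at its free port. Under their assumptions, with a constant metric and a full rank input matrix, we give a necessary and sufficient condition. Forgetting for all gains forces the input matrix to consist, in suitable coordinates, of constant columns and thermal zone columns. In an RC building model with mass flows of unrestricted sign, forgetting holds exactly when no two ventilated zones are joined directly by a resistance. For a uniformly contracting drift and an input matrix of full rank on all of $\mathbb R^n$, the responses to each smooth periodic input all converge to one another if and only if the input matrix is constant.

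## 1 Introduction

Contraction theory [2] and incremental stability [3] compare solutions with one another, and describe systems whose eventual response depends on the input alone. Their input-output counterparts are differential passivity [4] and incremental passivity [5]. Krasovskii's method measures the velocity of a single solution, and gives passivity with differentiated port variables.

In [1], Kosaraju, Chinde, Pasumarthy, Kelkar and Singh use dynamic feedback to extend this method from RLC circuits to state dependent input matrices, and apply it to a building model. They remark that the initial state of the controller is immaterial, because contracting systems forget their initial conditions. Their contraction hypothesis, however, concerns the unforced plant. The closed loop has more states and a free port, through which a time varying set-point would enter. Does it forget?

For a constant input matrix, convergence follows from incremental passivity [5]. Kawano, Kosaraju and Scherpen [6] prove that differential passivity implies Krasovskii passivity, and that the converse fails. They also observe that differential passivity in a constant metric, with an integrable output, forces the input matrix to be constant. That route therefore covers none of the new systems in [1]. Duvall and Sontag [7] show that contraction of an unforced system does not imply entrainment to periodic inputs. We know of no earlier criterion for the closed loop of [1].

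*Contribution:* Under the assumptions of [1], we characterize local exponential forgetting that is uniform over inputs of any size and speed (Theorem 2.8). We list the plants that have this property for all gains (Theorem 2.9). Their input matrices are assembled from the two examples of [1], the circuit and the thermal zone. The same criterion decides local differential passivity of the closed loop in an arbitrary Riemannian metric.

The necessity proofs use the averaging ideas of Bullo [8] and of Kurzweil and Jarník [9]. They lead to a rigidity statement, Lemma 2.6. Its hypothesis, and the Riccati equation in its proof, are familiar from affine diffusions, where paraboloids also occur [10]. The passage from quadratic polynomials to projections is as in Mendes and Radeschi [11].

Section 2 derives the criterion and Section 3 applies it to buildings. Section 4 treats differential passivity and the global question, and Section 5 concludes.

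*Notation:* Subscripts $x,z,\eta$ denote Jacobians, $\partial_b$ is a directional derivative, $\mathrm d$ is the exterior derivative, and $e_j$ are the standard basis vectors. The constant $C$ may change from line to line.

## 2 Krasovskii formulation

### 2.1 Motivation

Consider
$$\dot x=f(x)+g(x)u,\qquad u\in\mathbb R^m,\quad m<n, \tag{1}$$
on a connected open set $\mathcal D\subset\mathbb R^n$, where $f,g$ are smooth and $g$ has rank $m$. The assumptions of [1] are in force throughout.

- **A1)** $Mf_x+f_x^\top M<0$ for a constant $M=M^\top>0$.
- **A2)** $g^\perp\,\partial g/\partial x_i=0$ for all $i$, where $g^\perp$ is a full rank left annihilator of $g$.
- **A3)** $Mg=\Gamma_x^\top$ for some $\Gamma:\mathcal D\to\mathbb R^m$.

An *operating point* is a point at which $f\in\operatorname{im}g$. Fix one, $x^*$. Put $y=g^\top M\dot x$, $g^+=(g^\top g)^{-1}g^\top$ and $\alpha=-g^+\dot g$. The controller of [1] is
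$$\dot u=\alpha u-\kappa y-k\big(\Gamma(x)-\Gamma(x^*)\big)+r. \tag{2}$$
In the notation of [1], the gains are $\kappa=1+k_d/k_1\ge1$ and $k=k_i/k_1>0$, and the port input is $r=\dot{\bar v}/k_1$. Applying $r$ amounts to shifting the set-point of $\Gamma$ by $r/k$.

**Definition 2.1.** The closed loop (1), (2) *forgets near $x^*$* if there are an open neighbourhood $U$ of $x^*$ and $C,\lambda>0$ such that
$$|(x,u)(t)-(\tilde x,\tilde u)(t)|\le Ce^{-\lambda t}\,|(x,u)(0)-(\tilde x,\tilde u)(0)| \tag{3}$$
for any two solutions with the same continuous input $r$ and with $x,\tilde x\in U$ on $[0,t]$.

An *unstable periodic response* is a periodic solution, under a smooth input of the same period, with a Floquet multiplier of modulus greater than one.

**Proposition 2.2.** There are linear coordinates $x=(z,\eta)\in\mathbb R^m\times\mathbb R^{n-m}$ in which $M=I$ and, locally, $\Gamma=\Gamma(z)$ and $g=\binom{K}{0}$ with $K=\Gamma_z^\top$ invertible. Write $f=(f^1,f^2)$ and $F=f^1_z$. The closed loop becomes
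$$\ddot z=K(z)r+E(x)\dot z+h(x),\qquad \dot\eta=f^2(x), \tag{4}$$
where $E=F-\kappa KK^\top$ and $h=f^1_\eta f^2-kK(\Gamma-\Gamma(x^*))$. For $r=0$, its linearization at $x=x^*$, $\dot z=0$ is Hurwitz.

*Proof.* By A2 the projector $gg^+$ has zero derivative, so $\operatorname{im}g$ is constant. Choose $M$-orthonormal coordinates in which it is $\{\eta=0\}$. The matrix $\alpha$ is unaffected, being the unique solution of $\dot g+g\alpha=0$. A3 gives the form of $\Gamma$ and $g$. Now (4) follows from $\dot z=f^1+Ku$ and
$$\tfrac{d}{dt}(Ku)=K\big(r-\kappa K^\top\dot z-k(\Gamma-\Gamma(x^*))\big).$$

At the equilibrium put $G=KK^\top$ and $\upsilon=\delta(Ku)+\kappa G\,\delta z$. The linearization is
$$\dot{\delta x}=f_x\delta x+(\upsilon-\kappa G\,\delta z,\,0),\qquad\dot\upsilon=-kG\,\delta z.$$
The derivative of $|\delta x|^2+\upsilon^\top(kG)^{-1}\upsilon$ is at most $2\,\delta x^\top f_x\delta x$. A1 and LaSalle's principle complete the proof. ∎

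We use these coordinates from now on. Every smooth curve $z(t)$, together with a solution of $\dot\eta=f^2$, solves (4) for exactly one $r$. Also, $f^2_\eta$ is Hurwitz by A1, so every $z_0$ near $z^*$ belongs to an operating point $(z_0,\eta_0)$ near $x^*$.

For $m=1$, two cases stand out. If $K=1$, the input cancels from the equation for $z-\tilde z$. If $K=z$, it cancels from the equation for the Wronskian $\tilde z\dot z-z\dot{\tilde z}$. We now determine how far this extends.

### 2.2 A general nonlinear system

Let $Q=g^\top Mg=K^\top K$. The first condition is:

- **F1)** Near $x^*$, $Q=Q_0+\sum_{l=1}^m\Gamma_lQ_l$ with constant symmetric matrices $Q_0,\dots,Q_m$.

When F1 holds, define for $a,b\in\mathbb R^m$ the product $a\circ b=(a^\top Q_lb)_{l=1}^m$ and
$$\chi_{ab}=g^+\big((ga)_xf_x\,gb-(gb)_xf_x\,ga\big)-\kappa\,(a\circ Qb-b\circ Qa). \tag{5}$$
The second condition is:

- **F2)** Near $x^*$, all the functions $\chi_{ab}$ are constant.

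Let $H_a$ be the Hessian of $a^\top\Gamma(z)$, and put $\Theta[b]=H_{K^{-1}b}$. For a variation with $\delta r=0$, set $\xi=\delta z$ and
$$p=\dot\xi-\Theta[\dot z]\xi=K\delta u+f^1_x\delta x-\Theta[f^1]\xi .$$
Thus $\psi=(\delta x,p)$ is related to $(\delta x,\delta u)$ by an invertible matrix depending only on $x$. Varying (4) and eliminating $r$ gives
$$\begin{aligned}
\dot\xi&=p+\Theta[\dot z]\xi,\qquad \dot{\delta\eta}=f^2_x\delta x,\\
\dot p&=-\Sigma[\dot z]\xi-\Theta[\dot z]p+E\dot\xi+(\delta E)\dot z+\delta h-\Theta[E\dot z+h]\xi,
\end{aligned} \tag{6}$$
where $\Sigma[b]=(\partial_b\Theta)[b]+\Theta[b]^2$. Apart from $\Sigma[\dot z]$, the coefficients of (6) are affine in $\dot z$. We write $A_0(x)$ for its coefficient matrix at $\dot z=0$.

**Lemma 2.3.** $\Sigma[b]$ is symmetric, and F1 holds if and only if $\Sigma$ vanishes near $z^*$.

*Proof.* Fix $c\in\mathbb R^m$ and put $\varphi=\frac12c^\top Qc$. At a given point let $b=Kc$. Then
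$$\nabla\varphi=H_cb,\qquad \varphi_{zz}=\partial_bH_c+H_c^2,\qquad (\partial_b\Theta)[b]=\partial_bH_c-\Theta[H_cb].$$
Hence $\Sigma[b]=\varphi_{zz}-\Theta[\nabla\varphi]$. By the chain rule this equals $K\varphi_{\Gamma\Gamma}K^\top$, where $\varphi_{\Gamma\Gamma}$ is the Hessian in the local coordinates $\Gamma$. ∎

For an $m\times n$ matrix $N$, let $\langle N\rangle$ be the map $(\delta x,p)\mapsto(0,N\delta x)$. The next lemma is a standard form of averaging.

**Lemma 2.4.** Let $A_\nu,A,N_\nu,N$ be continuous on $[0,t_1]$, with $A_\nu$ uniformly bounded. Suppose that $\int_0^t(A_\nu-A)$ and $Y_\nu=\int_0^t(N_\nu-N)$ tend to zero uniformly. Then the transition matrix of $A_\nu+\langle N_\nu\rangle$ converges to that of $\hat A=A+\langle N\rangle$.

*Proof.* The product of two maps $\langle\cdot\rangle$ is zero. The substitution $\psi=(I+\langle Y_\nu\rangle)\hat\psi$ therefore gives the bounded coefficient
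$$\hat A_\nu=(I-\langle Y_\nu\rangle)A_\nu(I+\langle Y_\nu\rangle)+\langle N\rangle,$$
and $Z_\nu=\int_0^t(\hat A_\nu-\hat A)\to0$ uniformly. The further substitution $\hat\psi=(I+Z_\nu)\check\psi$ gives the coefficient $(I+Z_\nu)^{-1}(\hat A+\hat A_\nu Z_\nu)$, which converges uniformly to $\hat A$. ∎

Given $x_0=(z_0,\eta_0)$, let $\bar x(t)$ be the trajectory from $x_0$ with $z\equiv z_0$. We say that a continuous matrix $N(x)$ is *induced at $x_0$* if the following holds. For all small $t_1$ and every smooth $s$ with compact support in $(0,t_1)$, there are smooth curves $z_\nu$, equal to $z_0$ outside that support and tending uniformly to $z_0$. Whenever $\eta_\nu(0)\to\eta_0$, the transition matrices of (6) over $[0,t_1]$ along the resulting trajectories converge to that of
$$\dot\psi=\big(A_0(\bar x)+s^2\langle N(\bar x)\rangle\big)\psi. \tag{7}$$

Lemma 2.4, applied to (6) with $z_\nu=z_0+\sqrt2\,\nu^{-1}s(t)\,b\sin\nu t$, shows that
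$$N=\big(-\Sigma[b]\ \ \ 0\big)\quad\text{is induced at every point, for every }b. \tag{8}$$
Indeed, $\dot z_\nu$ is bounded, the terms linear in it average to zero, and $\Sigma[\dot z_\nu]$ averages to $s^2\Sigma[b]$.

We say that the closed loop has *bounded sensitivity at $x_0$* if the transition matrices of (6) are uniformly bounded over all trajectories that stay in some fixed neighbourhood of $x_0$ and start and end with $\dot z=0$.

**Lemma 2.5.** Let $N$ be induced at $x_0$.

(a) If the closed loop has bounded sensitivity at $x_0$, then $N(x_0)=0$.

(b) If $x_0$ is an operating point and the left $m\times m$ block of $N(x_0)$ has a nonzero eigenvalue, then there are unstable periodic responses with $x(t)$ in any given neighbourhood of $x_0$.

*Proof.* (a) Let $t_1\to0$ with $\int s^2=\mu$ fixed. The transition matrix of (7) tends to $I+\mu\langle N(x_0)\rangle$. This must be bounded independently of $\mu>0$.

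(b) Call the eigenvalue $\mu$. There is a periodic $\sigma\ge0$ for which $\xi''=\mu\sigma(\tau)\xi$ has a multiplier outside the unit circle. If $\mu$ is not a negative real number, take $\sigma=1$. If $\mu<0$, take $\sigma=1/|\mu|$ for a time $\pi/2$ and then $\sigma=0$ for a time $3$. The monodromy matrix then has determinant $1$ and trace $-3$. By approximation in $L^1$, we may assume $\sigma=s_0^2$ with $s_0$ smooth and supported inside a period.

Put $s(t)=\epsilon^{-1}s_0(t/\epsilon)$. In the time $\tau=t/\epsilon$ and the variables $(\delta x,\epsilon p)$, equation (7) converges as $\epsilon\to0$ to
$$\xi''=s_0^2N(x_0)\delta x,\qquad\delta\eta'=0.$$
So for small $\epsilon$ its transition matrix has spectral radius greater than one.

Fix such an $\epsilon$ and extend $z_\nu$ periodically. Since $f^2_\eta(x_0)$ is Hurwitz, the implicit function theorem, applied to the period map, gives periodic solutions $\eta_\nu\to\eta_0$ of $\dot\eta=f^2(z_\nu,\eta)$. For large $\nu$, the trajectory $(z_\nu,\eta_\nu)$ is the required response. ∎

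Condition F1 turns out to be very restrictive.

**Lemma 2.6.** Assume F1. After a Euclidean motion of $z$, there is a partition $I_0,I_1,\dots,I_q$ of $\{1,\dots,m\}$, with $I_0$ possibly empty and $j\in I_j$ for $1\le j\le q$, such that near $z^*$
$$\Gamma=L^\top\Gamma^0+\text{const},\qquad \Gamma^0_j=\tfrac12|P_jz|^2\ \ (j\le q),\qquad\Gamma^0_l=z_l\ \ (l>q). \tag{9}$$
Here $L$ is constant and invertible, $P_j$ projects onto the coordinates in $I_j$, and $z_j^*>0$ for $j\le q$.

*Proof.* F1 says that $\mathcal A=\operatorname{span}\{1,\Gamma_1,\dots,\Gamma_m\}$ is closed under $\phi*\phi'=\nabla\phi\cdot\nabla\phi'$.

*Step 1: every $\phi\in\mathcal A$ is a polynomial of degree at most two.* For small $t$, solve $\partial_t\phi^t=-\frac12\phi^t*\phi^t$, $\phi^0=\phi$, in the finite dimensional space $\mathcal A$. Solutions of $\dot z=\nabla\phi^t(z)$ satisfy $\ddot z=0$. Along them, $\dot\Gamma_l=\Gamma_l*\phi^t$ is affine in $\Gamma$, with coefficients depending only on $t$. Hence
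$$\Gamma\big(z+t\nabla\phi(z)\big)=\Phi_t\Gamma(z)+b_t \tag{10}$$
with $\Phi_t$ invertible.

Let $H=\phi_{zz}$. The entries of $K^\top HK$ lie in $\mathcal A$, because
$$2\,\nabla\Gamma_i^\top H\,\nabla\Gamma_j=\Gamma_i*(\phi*\Gamma_j)+\Gamma_j*(\phi*\Gamma_i)-\phi*(\Gamma_i*\Gamma_j).$$
Thus $D_t=\det\big(K^\top(I+tH)K\big)$ is a polynomial in $\gamma=\Gamma(z)$. Differentiating (10) in $z$ and taking determinants gives
$$D_0(\Phi_t\gamma+b_t)\,D_t(\gamma)^2=(\det\Phi_t)^2D_0(\gamma)^3 .$$
This holds on an open set, so $D_t$ divides the nonzero polynomial $D_0^3$. Up to scalars there are only finitely many such divisors. Since $D_t/D_t(\Gamma(z^*))$ is continuous in $t$, it does not depend on $t$.

It follows that $\det(I+tH)=D_t/D_0$ is independent of $z$. In particular, $\operatorname{tr}H$ and $\operatorname{tr}H^2$ are constant. As $\operatorname{tr}H$ is constant, the Laplacian of $\operatorname{tr}H^2$ is twice the sum of the squares of the third derivatives of $\phi$. These derivatives therefore vanish.

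*Step 2: the form of $\mathcal A$.* The $\Gamma_l$ are algebraically independent, since $K$ is invertible. We show by induction on $m$ that (9) describes every $*$-closed space spanned by $1$ and $m$ algebraically independent polynomials of degree at most two on $\mathbb R^m$. This is clear if all Hessians vanish.

Otherwise, the Hessians form a nonzero space closed under $(H,H')\mapsto HH'+H'H$. It contains the spectral projections of its elements for nonzero eigenvalues. Choose in it a nonzero orthogonal projection of least rank $d$, and let $\phi$ have this Hessian. Considering $\phi*\phi$, we find Euclidean coordinates $(z',z'')\in\mathbb R^d\times\mathbb R^{m-d}$ with $\theta=\frac12|z'|^2\in\mathcal A$.

The map $\theta*{}$ is the Euler operator in $z'$. Hence $\mathcal A=\mathcal A_0\oplus\mathcal A_1\oplus\mathcal A_2$, graded by degree in $z'$. Minimality of $d$ gives $\mathcal A_2=\mathbb R\theta$.

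Let $\phi_l=z'\cdot v_l(z'')$, $1\le l\le n_1$, be a basis of $\mathcal A_1$. The degree zero part of $\phi_i*\phi_j$ is $v_i\cdot v_j$, which thus lies in $\mathcal A_0$. The Gram determinant of $z',v_1,\dots,v_l$ is therefore a polynomial in the algebraically independent generators formed by $\theta$, the $\phi_i$, and a basis of $\mathcal A_0$ modulo constants. Its coefficient of $\phi_l^2$ is minus the Gram determinant of $v_1,\dots,v_{l-1}$. By induction on $l$, the vectors $z',v_1,\dots,v_{n_1}$ are independent at some point, so $n_1\le d-1$.

Algebraic independence also gives $\dim\mathcal A_0\le m-d+1$. Since $\dim\mathcal A=m+1$, both bounds are equalities. The induction hypothesis therefore applies to $\mathcal A_0$.

Suppose that $\phi=z'\cdot(Xz''+b)\in\mathcal A_1$ with $X\ne0$. Then $\phi*\phi=|Xz''+b|^2+|X^\top z'|^2$. The second term lies in $\mathcal A_2$, so after scaling $XX^\top=I_d$. The first shows that the rank $d$ projection $X^\top X$ is a Hessian from $\mathcal A_0$. By minimality of $d$, it is a single block projection of $\mathcal A_0$.

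That block contains $d-1$ independent vectors $c$ with $c\cdot z''\in\mathcal A_0$. The products $\phi*(c\cdot z'')=z'\cdot Xc$ are $d-1$ independent linear elements of $\mathcal A_1$. Together with $\phi$, they contradict $n_1=d-1$.

Hence $\mathcal A_1$ is spanned by $d-1$ linear forms in $z'$, and a rotation of $z'$ completes the induction. Finally, $\det K=z_1\cdots z_q\det L$. So $z_j^*\neq0$ for $j\le q$, and reflections make these numbers positive. ∎

Under F1 we can now eliminate the input between two solutions. Put $\Lambda(z)=P_0+\sum_{j=1}^qz_jP_j$. From (9),
$$\Theta[b]=\Lambda^{-1}\partial_b\Lambda. \tag{11}$$
For two solutions near $x^*$ with the same input, write $\Lambda=\Lambda(\tilde z)$ and
$$z=\tilde z+\Lambda\zeta,\qquad\Delta=(\zeta,\eta-\tilde\eta),\qquad\pi=\Lambda^2\dot\zeta,\qquad w=(\Delta,\pi).$$

For fixed $\zeta$, the map $\rho:\tilde z\mapsto z$ is affine. Its Jacobian $J=I+\sum_{j=1}^qP_j\zeta e_j^\top$ commutes with $\Lambda$, and (11) gives $K(z)=JK(\tilde z)$. Since $\dot z=J\dot{\tilde z}+\Lambda\dot\zeta$,
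$$\pi=\Lambda\big(f^1(x)-Jf^1(\tilde x)+K(z)(u-\tilde u)\big). \tag{12}$$
So $|w|$ is uniformly comparable to $|x-\tilde x|+|u-\tilde u|$.

Moreover $\dot\pi=\Lambda(\ddot z-J\ddot{\tilde z})$, and $r$ cancels from this expression:
$$\dot\pi=\omega[\dot{\tilde z}]+\Lambda E(x)\Lambda^{-1}\pi+\Lambda\big(h(x)-Jh(\tilde x)\big),\qquad\omega=\Lambda\big(E(x)J-JE(\tilde x)\big)\,\mathrm d\tilde z .$$
We regard $\omega$ as a vector valued one-form in $\tilde z$ with parameters $\tilde\eta,\Delta$. It vanishes at $\Delta=0$. The remaining terms of $\dot w$ are either linear in $\pi$ or smooth functions of $(\tilde x,\Delta)$ vanishing at $\Delta=0$. Hence, for a smooth matrix $B$,
$$\dot w=B(\tilde x,\Delta)\,w+\big(0,\ \omega[\dot{\tilde z}]\big). \tag{13}$$

**Lemma 2.7.** Assume F1. Then
$$\mathrm d\omega\big(K(\tilde z)a,K(\tilde z)b\big)=\Lambda K(z)\big(\chi_{ab}(x)-\chi_{ab}(\tilde x)\big), \tag{14}$$
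and $N=K(\chi_{ab})_x$ is induced at every $x_0$ near $x^*$.

*Proof.* For fixed $\eta$ let $\vartheta^\eta=\Lambda(z)E(z,\eta)\,\mathrm dz$. Using $E\,\mathrm dz=\mathrm df^1-\kappa K\,\mathrm d\Gamma$ and (11), we get
$$\Lambda(z)^{-1}\mathrm d\vartheta^\eta(Ka,Kb)=H_aEKb-H_bEKa-\kappa\,(H_{Qb}Ka-H_{Qa}Kb).$$
The right side equals $K\chi_{ab}$, because $K(a\circ c)=H_aKc+H_cKa$.

Next, $\Lambda(z)=\Lambda(\tilde z)\Lambda'$, where $\Lambda'=I+\sum_{j=1}^q\zeta_jP_j$ is independent of $\tilde z$. Thus $\omega=(\Lambda')^{-1}\rho^*\vartheta^\eta-J\vartheta^{\tilde\eta}$. Taking exterior derivatives and using $K(z)=JK(\tilde z)$ gives (14).

The linearization of (13) at $w=0$ is (6), written in the variables $(\Lambda^{-1}\xi,\delta\eta,\Lambda p)$. Its matrix is $B(\tilde x,0)+\langle\Omega[\dot{\tilde z}]\rangle$, where $\Omega=\partial\omega/\partial\Delta$ at $\Delta=0$. Put $b_1=K(z_0)a$, $b_2=K(z_0)b$ and
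$$z_\nu=z_0+\sqrt{2/\nu}\;s(t)\,(b_1\cos\nu t+b_2\sin\nu t).$$

In $\int_0^t\Omega[\dot z_\nu]$, expand $\Omega$ about $z_0$. The zeroth order term is $O(\nu^{-1/2})$ after an integration by parts, since $\dot\eta_\nu$ is bounded. The second order remainder is also $O(\nu^{-1/2})$. The first order term converges uniformly to $\int_0^ts^2\,\mathrm d\Omega(b_1,b_2)$, evaluated along $\bar x$. Apply Lemma 2.4 and (14), and undo the scaling, which is $\Lambda(z_0)$ at both endpoints. The result is (7) with the stated $N$. ∎

**Theorem 2.8.** Let A1–A3 hold and fix the gains. The closed loop forgets near $x^*$ if and only if F1 and F2 hold. If F1 fails, there are unstable periodic responses with $x(t)$ in any given neighbourhood of $x^*$.

*Proof.* *Only if.* Differentiating (3) with respect to the initial state gives bounded sensitivity at every point near $x^*$. By (8) and Lemma 2.5(a), $\Sigma$ vanishes there, which is F1 by Lemma 2.3. Lemmas 2.7 and 2.5(a) then give F2.

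If F1 fails, there are operating points arbitrarily near $x^*$ at which some $\Sigma[b]$ is nonzero. Being symmetric, it has a nonzero eigenvalue, and Lemma 2.5(b) applies.

*If.* At first assume only F1, and let $x,\tilde x$ lie within $\epsilon$ of $x^*$. Put $z^\tau=z^*+\tau(\tilde z-z^*)$. Poincaré's homotopy formula gives $\omega=\mathrm d\Psi+\varrho$, where
$$\Psi=\int_0^1\omega|_{z^\tau}[\tilde z-z^*]\,d\tau,\qquad\varrho[b]=\int_0^1\tau\,\mathrm d\omega|_{z^\tau}(\tilde z-z^*,b)\,d\tau .$$
Since $\omega$ vanishes at $\Delta=0$,
$$|\Psi|+|\partial\Psi/\partial\tilde\eta|+|\varrho|\le C\epsilon|\Delta|,\qquad|\partial\Psi/\partial\Delta|\le C\epsilon .$$
Also $\dot{\tilde\eta}$ is bounded and $|\dot\Delta|\le C|w|$. For small $\epsilon$, the vector $\hat w=(\Delta,\pi-\Psi)$ is therefore comparable to $w$, and (13) yields
$$\dot{\hat w}=B(x^*,0)\hat w+O(\epsilon|\hat w|)+\big(0,\varrho[\dot{\tilde z}]\big),$$
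with constants independent of $r,u,\tilde u$.

The matrix $B(x^*,0)$ is Hurwitz by Proposition 2.2. Let $W(\hat w)$ be a quadratic Lyapunov function for it. There are $C,\lambda>0$ such that, for all small $\epsilon$,
$$\dot W\le\big(-2\lambda+C\epsilon|\dot{\tilde z}|\big)W, \tag{15}$$
where the last term comes only from $\varrho$. Under F2, equation (14) gives $\varrho=0$. Then $\dot W\le-2\lambda W$, which proves (3). ∎

### 2.3 Control

The gains in [1] are free design parameters. We now list the plants for which every choice works.

**Theorem 2.9.** Under A1–A3 the following are equivalent.

(i) The closed loop forgets near $x^*$ for all gains.

(ii) It does so for two choices of gains with different $\kappa$.

(iii) In suitable affine coordinates with $M=I$ and $z_1^*,\dots,z_q^*>0$, where $0\le q\le m$, the plant near $x^*$ is
$$\begin{aligned}
\dot z_j&=\phi_j(z_j,\eta)+z_j\Big(\sum_{l\le q,\ l\ne j}c_{jl}\log z_l+\sum_{l>q}c_{jl}z_l+(Lu)_j\Big),&&j\le q,\\
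\dot z_j&=\phi_j(z,\eta)+(Lu)_j,&&j>q,\\
\dot\eta&=f^2(z,\eta).
\end{aligned}$$
Here the $\phi_j$ are smooth, the $c_{jl}$ are constants, and $L$ is a constant invertible matrix whose first $q$ rows are pairwise orthogonal.

*Proof.* Each statement implies F1, so we may assume (9). Mark the objects built from $\Gamma^0$ with a superscript $0$, and put $S=LL^\top$. For $La=e_j$ and $Lb=e_l$, formula (5) reads
$$L\chi_{ab}=(K^0)^{-1}\big(H^0_{e_j}FK^0e_l-H^0_{e_l}FK^0e_j\big)-\kappa\big(e_j\circ^0SQ^0e_l-e_l\circ^0SQ^0e_j\big). \tag{16}$$
By Theorem 2.8, both (i) and (ii) say that the two terms in (16) are separately constant.

For $j\le q$ and $l\neq j$, the $j$th component of the second bracket is $2(SQ^0)_{jl}$. If $l\in I_j$, this equals $2(S_{jj}z_l+S_{jl})$, which is not constant because $S_{jj}>0$. So constancy requires $I_j=\{j\}$ for every $1\le j\le q$, that is,
$$K^0=\operatorname{diag}(z_1,\dots,z_q,1,\dots,1).$$
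For distinct $j,l\le q$ the same component is then $2S_{jl}z_l^2$, so $S_{jl}=0$. Conversely, under these conditions the second bracket equals $2S_{jl}e_j$ for $j\le q<l$, is antisymmetric in $j,l$, and vanishes for all other pairs.

With this $K^0$, the possibly nonzero components of the first term are, up to sign, $F_{jl}K^0_{ll}/z_j$ for $j\le q$ and $l\ne j$. Setting them equal to constants $c_{jl}$ and integrating gives (iii). Differentiating (iii) gives the converse. ∎

**Remark 2.10.** For $m=1$, condition F2 is automatic, and F1 says that $K'$ is constant. A single input loop therefore forgets near $x^*$ exactly when $g$ is affine there, whatever the gains and the contracting drift.

## 3 Illustrative example: temperature regulation of building thermal zones

Consider an RC network with $n$ nodes, of which the first $m$ are ventilated zones:
$$C_i\dot T_i=\sum_{j\ne i}\frac{T_j-T_i}{R_{ij}}+\frac{T_\infty-T_i}{R_{i0}}+u_ic_p(T_s-T_i). \tag{17}$$
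The last term is present only for $i\le m$. Here $u_i$ is a mass flow, $C_i,c_p>0$, and $T_s,T_\infty$ are the supply and ambient temperatures. All resistances lie in $(0,\infty]$, with $R_{ij}=R_{ji}$, and every node has a path of finite resistances to the ambient.

Let $T^*$ be an operating point with $T_i^*\ne T_s$ for $i\le m$. Near $T^*$, assumptions A1–A3 hold with $M=\operatorname{diag}(C_i)$ and $\Gamma_i=-\frac12c_p(T_i-T_s)^2$.

**Proposition 3.1.** Apply (2) to (17), with any gains.

(a) If $R_{ij}=\infty$ for all distinct $i,j\le m$, the closed loop forgets near $T^*$.

(b) Otherwise it does not, and there are unstable periodic responses with temperatures arbitrarily close to $T^*$.

(c) In either case, (3) holds near $T^*$ for all pairs of solutions whose mass flows remain nonnegative.

*Proof.* Use $z_i=\sqrt{C_i}\,|T_i-T_s|$ for the zones and $\sqrt{C_i}\,T_i$ for the other nodes. Then (9) holds with $q=m$ and $L=-\operatorname{diag}(c_p/C_i)$. For $i\ne j$ we have $F_{ij}=F_{ji}=\pm1/(R_{ij}\sqrt{C_iC_j})$. With $La=e_i$ and $Lb=e_j$, equation (16) becomes
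$$L\chi_{ab}=F_{ij}\Big(\frac{z_j}{z_i}e_i-\frac{z_i}{z_j}e_j\Big).$$
So F2 holds exactly when all these $F_{ij}$ vanish. This proves (a) and the first claim of (b).

The left block of the induced matrix $K(\chi_{ab})_x$ has trace $F_{ij}(z_i/z_j-z_j/z_i)$. If $F_{ij}\ne0$, this is nonzero at operating points arbitrarily near $T^*$. Lemma 2.5(b) completes (b).

For (c), nonnegative flows give $\dot{\tilde z}_i\le C$ near $T^*$. Hence $|\dot{\tilde z}_i|\le2C-\dot{\tilde z}_i$, and so $\int_0^t|\dot{\tilde z}|\le C(t+\epsilon)$. Integrating (15) with $\epsilon$ small gives (3). ∎

**Remark 3.2.** The two zones in [1] are separated by a 3R2C wall, whose capacitors lie between them. That example falls under (a). Adding an opening between the rooms, modelled by any finite resistance, moves it to (b). The destabilizing inputs constructed here are large and fast. By (c), instability close to $T^*$ requires negative commanded flows, which the controller (2) does not exclude.

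## 4 Relations to differential and incremental passivity

Section 4 of [1] obtains a passive prolonged system by assigning $\delta u$ through an algebraic law. Here $\delta u$ is the variation of the actual controller state.

Call the closed loop *differentially passive near $x^*$* if, for some neighbourhood $U$ of $x^*$, there are a $C^1$ matrix $\mathcal M(x,u)>0$ on $U\times\mathbb R^m$ and an output $\delta\bar y$, linear in $(\delta x,\delta u)$, such that
$$\frac{d}{dt}\,\frac12|(\delta x,\delta u)|_{\mathcal M}^2\le\delta r^\top\delta\bar y$$
along its prolongation. No relation between $\mathcal M$ and $M$ is assumed.

**Proposition 4.1.** Under A1–A3, the closed loop is differentially passive near $x^*$ if and only if F1 and F2 hold. In that case $\mathcal M$ can be chosen to depend only on $x$ and to be a contraction metric for all inputs.

*Proof.* Differential passivity makes the storage nonincreasing when $\delta r=0$. The states with $\dot z=0$ and $x$ in a compact subset of $U$ form a compact set. So the closed loop has bounded sensitivity at each point of $U$. This is all that the proof of necessity in Theorem 2.8 used.

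Conversely, assume F1 and F2. By (12), the linearization of $\hat w$ on the diagonal is $\mathcal T(x)(\delta x,\delta u)$, with $\mathcal T$ smooth, block triangular and invertible. Take $W\big(\mathcal T(x)(\delta x,\delta u)\big)$ as storage. The inequality $\dot W\le-2\lambda W$ passes to variations with $\delta r=0$. Since $\delta r$ enters additively in $\dot{\delta u}$, the gradient of this storage with respect to $\delta u$ is the required output. ∎

The positive results above are local, and the nonconstant input matrices in (9) lose rank on a hyperplane. This leads to a global dichotomy, in which no uniformity over inputs is required.

**Proposition 4.2.** Let A1–A3 hold on $\mathcal D=\mathbb R^n$, with $g$ of full rank everywhere and $Mf_x+f_x^\top M\le-cM$ for some $c>0$. For any fixed gains, the following are equivalent.

(i) $g$ is constant.

(ii) For every smooth periodic input, all solutions exist for $t\ge0$, and any two satisfy $x(t)-\tilde x(t)\to0$.

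*Proof.* That (i) implies (ii) is the usual incremental passivity argument (cf. [5]). Put $\upsilon=u+\kappa\Gamma$ and $V=|x-\tilde x|^2+|\upsilon-\tilde\upsilon|^2/k$. Then
$$\dot V\le-c|x-\tilde x|^2+\tfrac2k(\upsilon-\tilde\upsilon)^\top(r-\tilde r).$$
Comparison with the equilibrium excludes finite escape. For $r=\tilde r$, the function $|x-\tilde x|^2$ is integrable and its derivative is bounded above, so it tends to zero.

Now let $g$ be nonconstant. If $\Sigma$ vanished identically, Lemmas 2.3 and 2.6 would apply at every point, making $\Gamma$ a single quadratic map of the form (9). Since $\det K=z_1\cdots z_q\det L$ never vanishes, we would have $q=0$, and $g$ would be constant. So $\Sigma[b]\ne0$ for some $b$ at some $z_0$. The map $-f^2(z_0,\cdot)$ is strongly monotone and hence has a zero. By (8) and Lemma 2.5(b), there is an unstable periodic response $\tilde x$.

Suppose that (ii) holds for its input. For any other solution, $v=z-\tilde z$ satisfies $|\ddot v|\le C(|\dot v|+|x-\tilde x|)$ by (4). On intervals of length $\ell=1/(2C)$,
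$$\max|\dot v|\le\tfrac2\ell\max|v|+\ell\max|\ddot v|,$$
so $\dot v\to0$. Thus every orbit of the period map converges to the unstable fixed point.

By the centre-stable manifold theorem [12], the points whose forward orbits stay near a fixed point with a multiplier outside the unit circle lie in a submanifold of positive codimension. The period map is a local diffeomorphism, so the set of points attracted to the fixed point has measure zero. This is a contradiction. ∎

## 5 Conclusion

Under the assumptions of [1], the closed loop forgets its initial conditions locally, exponentially and uniformly over all inputs exactly when F1 and F2 hold. Requiring this for all gains leaves only constant and thermal zone input columns. The remark in [1] on initial conditions is thus justified, locally and for arbitrary inputs, for the building studied there, but does not extend to time varying inputs for the general class. State dependent plant metrics, and the smallest input that produces an unstable response, are not treated here.
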